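# The Sampling Threshold of Widely Separated MIMO Radar with Joint Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, with the exact constant, how few random samples a widely separated multiple-input multiple-output (WS-MIMO) radar must send to its fusion center. The radar has $M$ transmit-receive links and observes $K$ off-grid targets, whose reflectivities are independent across links, in a region of $G$ position-velocity cells. Each link forwards $h=\alpha K$ entries of its data matrix. For long phase codes and sparse random scenes, we prove an all-or-nothing transition at $MJ(\alpha)=\ln(G/K)$, where $J$ has a closed form. Below it, no method completes the matrices better than the zero matrix or locates a positive fraction of the targets. Above it, almost all targets can be located, and the completion error equals that of an oracle that knows them. Localization is thus possible with fewer samples per link than the rank of a data matrix. For $2\le h\ll K$, we show that a polynomial-time method attains the exact localization threshold.

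## I. Introduction

A WS-MIMO radar views each target from many directions. Every transmit-receive pair, or *link*, sees a different radar cross-section, and a fusion center processes all links together [2]. The cost is that every link must be sampled and its data forwarded. Compressed sensing lowers this cost for targets on a grid [3], [4].

Sun, Hu, Mishra, and Petropulu [1] avoided the grid by using matrix completion (MC). The pulses of one link form a matrix of rank at most $K$. They sample each matrix at random, complete it separately, and then localize the targets jointly. Their guarantee needs more samples per link than $K$ times the longer side of the matrix. However, all $M$ matrices are generated by the same positions and velocities, and separate completion does not use this fact. How far the rate can be reduced when it is used, and whether the limit depends on the antenna layout, remained open.

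The closest theory concerns sparse vectors with a common support [5]. Sharp limits are known for fixed sparsity and a common sensing matrix [6], and bounds are known for different Gaussian matrices [7], [8]. For $h<K$, the best results we know are those of Ramesh, Murthy, and Tyagi [9], [10]. For exact recovery on a grid with Gaussian matrices, they show that $M=\Theta((K/h)^2\ln G)$ is necessary and sufficient when $\ln^2K\le h<K/2$. They leave open the constant, bounded $h$, and the range $h\approx K$. An all-or-nothing transition was proved in [11] for a single vector with known amplitudes.

In this paper, we find the exact threshold in the signal model of [1]. With $1/\sigma^2$ the signal-to-noise ratio (SNR) per sample, define

$$J(\alpha)=\max_{0<\xi\le1}\Big\{\alpha\ln\frac{\sigma^2+1}{\sigma^2+\xi}+1-\xi+\ln\xi\Big\}.\tag{1}$$

The maximizer $\xi_\star(\alpha)$ is the positive root of $\xi^2+(\alpha+\sigma^2-1)\xi=\sigma^2$. Our main result, Theorem 5, shows that at $MJ(\alpha)=\ln(G/K)$ the optimal relative squared completion error drops from $1$ to the oracle value $\xi_\star$. At the same point, the fraction of targets that can be located jumps from $0$ to $1$. For $2\le h\ll K$, Theorems 2 and 3 give the localization threshold

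$$M\,h(h-1)=2(1+\sigma^2)^2K^2\ln(G/K).\tag{2}$$

In particular, two samples per link suffice if there are enough links.

Several tools come from earlier work. The statistic in Section III is a centered and clipped version of the one in [9]. Charging a log-determinant for unknown amplitudes appears in [12], likelihood tests over all subsets in [13], and sample-by-sample Gaussian replacement in [14], [15]. The area argument is from [11]. The difficulty specific to radar is that a wrong hypothesis can reuse the delays of the true targets with different Doppler shifts. Its response then depends on the true one. We handle this with a random list of decoy targets and a conditional central limit argument over the pulses.

Section II gives the model. Section III treats efficient localization, and Section IV proves the main theorem. Section V evaluates the thresholds, and Section VI concludes.

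Logarithms are natural, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may depend on fixed parameters. For data matrices, $\langle\mathbf X,\mathbf Y\rangle$ is the *average* of the entries of $\mathbf X\odot\mathbf Y^*$, and $\|\mathbf X\|_{\rm a}^2=\langle\mathbf X,\mathbf X\rangle$. The density of $\mathcal{CN}(0,v\mathbf I)$ is $\varphi_v$. The kernel $D(u)=Q^{-1}\sum_{q=0}^{Q-1}e^{\mathrm j2\pi qu}$ satisfies $|D(u)|\le1/(2Q\operatorname{dist}(u,\mathbb Z))$.

## II. System Model

### A. WS-MIMO Radar

A target state is $\theta=(\mathbf p,\mathbf v)\in\mathcal S\times\mathcal V$, where $\mathcal S$ and $\mathcal V$ are fixed planar rectangles. The radar uses $M$ links, which are assumed separable as in [1]. Let $r_l(\mathbf p)$ be the bistatic range of link $l$ minus its minimum over $\mathcal S$. The delay in samples and the Doppler shift in cycles per pulse are

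$$d_l(\mathbf p)=\lfloor L\,r_l(\mathbf p)\rfloor,\qquad f_l(\theta)=\mathbf v^T\nabla r_l(\mathbf p).$$

Here $L$ is the number of range cells per unit length, so $L_l=\max d_l=O(L)$. We take $\|\mathbf v\|\le1/8$ on $\mathcal V$, which gives $|f_l|\le1/4$.

Each transmitter sends $Q$ copies of a code of length $N$. If link $l$ carries the code $s$, extended by zeros, its response and data matrices are

$$\mathbf S_l(\theta)[q,t]=e^{\mathrm j2\pi qf_l(\theta)}s(t-d_l(\mathbf p)),\qquad \mathbf Z_l=\frac1{\sqrt K}\sum_{k=1}^K\beta_{lk}\mathbf S_l(\theta_k),$$

for $0\le q<Q$ and $0\le t<N+L_l$. Up to scaling, $\mathbf Z_l$ is the low-rank matrix of [1]. The distance between two states *in cells* is $L\|\mathbf p-\mathbf p'\|+Q\|\mathbf v-\mathbf v'\|$, and $G=L^2Q^2$.

### B. Operating Conditions

**C1** *Random scene:* The states $\Theta=(\theta_1,\dots,\theta_K)$ are independent and uniform. The reflectivities $\beta_{lk}$ are independent $\mathcal{CN}(0,1)$ (Swerling I).

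**C2** *Unimodular codes:* The chips have independent uniform phases and are known. Links with the same transmitter share a code.

**C3** *Nondegenerate geometry:* The antennas lie in a bounded set at distance at least $c$ from $\mathcal S$. For uniform $\mathbf p$, each $r_l(\mathbf p)$ has density at most $C$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $L$ and all $\mathbf p\ne\mathbf p'$, at most $\varepsilon M$ links satisfy

$$|r_l(\mathbf p)-r_l(\mathbf p')|<c_\varepsilon\|\mathbf p-\mathbf p'\|.$$

Letting $\mathbf p'\to\mathbf p$ gives the same bound on the number of links with $|\mathbf v^T\nabla r_l(\mathbf p)|<c_\varepsilon\|\mathbf v\|$.

**C4** *Long codes and sparse scenes:* As $L\to\infty$,

$$1\le Q\le L=o(N),\quad \ln L=o(K),\quad K^2M=o(L),\quad c\ln L\le M\le CK^2\ln L.$$

Condition C3 covers circular and L-shaped layouts. Space a growing number of receivers equally on a circle that misses $\mathcal S$, or on segments of lines that miss $\mathcal S$. Use a fixed positive fraction of all pairs, with baselines bounded away from $\mathcal S$. Each $r_l$ is then convex with gradient bounded below, so the coarea formula bounds its density.

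For the last part of C3, view $(r_l(\mathbf p)-r_l(\mathbf p'))/\|\mathbf p-\mathbf p'\|$ as a function of the receiver position. These functions and their limits form a compact family. Each vanishes only on a hyperbola or on two lines through $\mathcal S$, and so has finitely many zeros on the receiver curve. By compactness, their small sublevel sets contain a uniformly small fraction of the receivers.

### C. Structure of the Data Matrices

Two states *$\varepsilon$-agree* in a link if their delays are equal and their Doppler shifts differ by at most $1/(\varepsilon Q)$.

**Proposition 1.** *The following hold w.h.p.*

*(a) The scene is regular, meaning that its $K$ delays are distinct in every link.*

*(b) For every $\mathbf p\in\mathcal S$, at most eight targets share a delay with $\mathbf p$ in some link.*

*(c) For every $\varepsilon>0$ there is a constant $R$ such that a state more than $R$ cells from all targets $\varepsilon$-agrees with a target in at most $8\varepsilon M$ links.*

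*(d) Every code satisfies $N^{-1}|\sum_ts(t)s^*(t-u)|=o(1/K)$, uniformly for $0<|u|\le\max_lL_l$.*

*Proof.* Part (a) fails with probability $O(K^2M/L)$.

For (b), cover $\mathcal S$ by $O(L^2)$ squares of side $1/L$. A target shares a delay with some point of a given square with probability $O(M/L)$. By C4, $KM/L=O((\ln L/L)^{1/4})$. Hence (b) fails with probability at most $CL^2(KM/L)^9\to0$.

For (c), suppose two states $\varepsilon$-agree in more than $\varepsilon M$ links. By C3, $\|\mathbf p-\mathbf p'\|\le1/(c_\varepsilon L)$. Since $\nabla r_l$ is Lipschitz and $Q\le L$, these links satisfy $|(\mathbf v-\mathbf v')^T\nabla r_l(\mathbf p)|\le C/Q$. By C3 again, $\|\mathbf v-\mathbf v'\|\le C/Q$. Now apply (b).

For (d), the terms of the sum are independent uniform phases. Hoeffding's inequality and a union bound give $O(\sqrt{\ln L/N})=o(1/K)$. ∎

By (d) and Gershgorin's theorem, matrices $\mathbf X_d[q,t]=b_d(q)s(t-d)$ at $O(K)$ distinct delays satisfy

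$$\Big\|\sum_d\mathbf X_d\Big\|_{\rm a}^2=(1+o(1))\sum_d\|\mathbf X_d\|_{\rm a}^2.\tag{3}$$

### D. Reduced-Rate Sampling and Joint Completion

Link $l$ forwards $y_{li}=\mathbf Z_l[\omega_{li}]+w_{li}$ for $i=1,\dots,h$. The locations $\omega_{li}$ are independent and uniform, and the noise is independent $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$ fixed. For $h=O(K)$, w.h.p. no entry is drawn twice. We write $\mathbf y_l=\mathbf A_l\boldsymbol\beta_l+\mathbf w_l$, where column $\mathbf a_k$ of $\mathbf A_l$ holds the samples of $\mathbf S_l(\theta_k)/\sqrt K$.

Let $\mathcal Y$ consist of all codes, locations, and samples. The optimal completion error is

$$\mathcal E=\frac1M\sum_l\mathbb E\big\|\mathbf Z_l-\mathbb E[\mathbf Z_l\mid\mathcal Y]\big\|_{\rm a}^2.$$

The oracle error $\mathcal E_0\le\mathcal E$ conditions on $\Theta$ as well. The zero estimate has error $1-o(1)$.

An estimator *localizes the scene* if, w.h.p., it lists at most $K+o(K)$ states and all but $o(K)$ targets lie within a constant number of cells of the list.

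## III. Target Localization

In this section, $h\ge2$, the ratio $h/K$ converges to a finite limit, and

$$\lambda=\frac{\sqrt{h(h-1)}}{K(1+\sigma^2)}.$$

### A. Matched Filter Method

With $\zeta_i=y_{li}\,\mathbf S_l(\theta)[\omega_{li}]^*$, define

$$W_l(\theta)=\frac{|\sum_i\zeta_i|^2-\sum_i|\zeta_i|^2}{(1+\sigma^2)\sqrt{h(h-1)}}.$$

**Algorithm 1** (constants $\delta,B,R$)

1. Evaluate $W_l$ on a grid with spacing $1/\ln L$ cells, and clip it to $[-B/\sqrt\lambda,B/\sqrt\lambda]$.
2. Keep the points at which the average over links is at least $\tau=(1-\delta)\lambda$.
3. Output a maximal set of kept points that are more than $2R$ cells apart.

**Theorem 2.** *If $\liminf M(\lambda-\ln(1+\lambda))/\ln(G/K)>1$, then Algorithm 1 with suitable constants localizes the scene in time polynomial in $G$.*

*Proof.* Fix a scene and codes satisfying Proposition 1. All estimates are uniform in these choices, in $\theta$, and in $l$.

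*1) One link:* Put $\chi_l=\sum_k|\langle\mathbf S_l(\theta_k),\mathbf S_l(\theta)\rangle|^2\le1+o(1)$. Given $\boldsymbol\beta_l$, the $\zeta_i$ are i.i.d. with mean $z=\langle\mathbf Z_l,\mathbf S_l(\theta)\rangle$, and $z\sim\mathcal{CN}(0,\chi_l/K)$. Thus $\mathbb EW_l=\lambda\chi_l$.

All moments of $\zeta_i$ are bounded, and $\mathbb E[|\zeta_i|^2\mid\boldsymbol\beta_l]\to1+\sigma^2$ in probability by (3). The Gaussian fourth-moment formula gives

$$\mathbb E\big|\mathbb E[\zeta_i^2\mid\boldsymbol\beta_l]\big|^2\le\frac2{K^2}\sum_{k,k'}|\langle\mathbf S_l(\theta_k),\mathbf S_l(\theta_{k'})\rangle|^2=O(1/K).$$

If $\lim\lambda>0$, the central limit theorem shows that $W_l+1$ is asymptotically exponential with mean $1+\lambda\chi_l$.

If $\lambda\to0$, replacing $\zeta_i$ by $\zeta_i-z$ changes $W_l$ by $O(\sqrt{h/K})$ in $L^2$. Expanding the square of the centered sum gives $\mathbb EW_l^2\to1$. Rosenthal's inequality gives $\mathbb EW_l^4\le C$, so clipping changes the mean by $O(\lambda^{3/2})$. The clipped variable $W_l^{\rm c}$ has $\tau|W_l^{\rm c}|\le B\sqrt\lambda\to0$, and therefore

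$$\ln\mathbb Ee^{\tau W_l^{\rm c}}\le\tau\lambda\chi_l+(1+o(1))\tau^2/2.$$

*2) Misses:* In each link, the grid point nearest a target has the same delay with probability $1-o(1)$ over the scene, and a Doppler error of $o(1/Q)$. So w.h.p., for all but $o(K)$ targets, $\chi_l\to1$ in all but $o(M)$ links. For large $B$, the clipped average then has mean at least $(1-\delta/2)\lambda$ and variance $O(1/M)=o(\lambda^2)$. By Chebyshev's inequality, only $o(K)$ targets are missed.

*3) False alarms:* At a point more than $R$ cells from all targets, Proposition 1(c) gives $M^{-1}\sum_l\chi_l\le9\varepsilon$. Apply the Chernoff bound over the independent links, with parameter $\tau/(1+\tau)$ if $\lim\lambda>0$ and $\tau$ otherwise. The point is kept with probability at most

$$\exp\{-(1-O(\varepsilon)-o(1))M(\tau-\ln(1+\tau))\}\le(G/K)^{-1-c},$$

where $\delta$ is chosen small first, then $B$, then $\varepsilon$. There are $O(G\ln^4L)$ grid points, so only $o(K)$ such points are kept. Step 3 retains at most one point within $R$ cells of each target, and it covers every kept point within $2R$ cells. ∎

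### B. Lower Bound at Low Rates

**Theorem 3.** *If $h=o(K)$ and $\limsup M\lambda^2/(2\ln(G/K))<1$, no estimator localizes the scene. Hence (2) is the exact threshold, and Algorithm 1 attains it.*

*Proof.* Condition on the code and locations of one link. Given $\Theta$, its samples are Gaussian with covariance $\boldsymbol\Sigma=\sigma^2\mathbf I+\mathbf A_l\mathbf A_l^H$. Averaging over the states, put

$$\boldsymbol\Psi=K\,\mathbb E\mathbf a_1\mathbf a_1^H,\qquad\boldsymbol\Sigma_0=\sigma^2\mathbf I+\boldsymbol\Psi,\qquad\mathbf u_k=\sqrt K\boldsymbol\Sigma_0^{-1/2}\mathbf a_k.$$

Let $\mathbf X_k=\mathbf u_k\mathbf u_k^H-\mathbb E\mathbf u_k\mathbf u_k^H$ and $\mathbf E=K^{-1}\sum_k\mathbf X_k$. Since $\mathbf I+\mathbf E\succeq(1+\|\boldsymbol\Psi\|/\sigma^2)^{-1}\mathbf I$, the divergence of $\mathcal{CN}(0,\boldsymbol\Sigma)$ from $\mathcal{CN}(0,\boldsymbol\Sigma_0)$ is

$$\operatorname{tr}(\mathbf E-\ln(\mathbf I+\mathbf E))\le\tfrac12\operatorname{tr}\mathbf E^2+(1+\|\boldsymbol\Psi\|/\sigma^2)\operatorname{tr}|\mathbf E|^3.\tag{4}$$

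The $\mathbf X_k$ are i.i.d. and centered, with $\|\mathbf X_k\|\le Ch$ and $\mathbb E\mathbf X_k^2\preceq Ch\mathbf I$. Thus $\mathbb E\operatorname{tr}\mathbf E^2\le Ch^2/K$ and

$$\mathbb E\operatorname{tr}\mathbf E^4\le K^{-3}\mathbb E\operatorname{tr}\mathbf X_1^4+3K^{-2}\operatorname{tr}(\mathbb E\mathbf X_1^2)^2\le Ch^3/K^2.$$

By Cauchy–Schwarz, $\mathbb E\operatorname{tr}|\mathbf E|^3=o(h^2/K)$. We also have

$$K\,\mathbb E\operatorname{tr}\mathbf E^2\le\mathbb E\|\mathbf u_1\|^4-(\mathbb E\|\mathbf u_1\|^2)^2/h.$$

Now average over the code and locations. The off-diagonal part of $\boldsymbol\Psi$ has expected squared Frobenius norm at most $h^2\mathbb E|\langle\mathbf S_l(\theta_1),\mathbf S_l(\theta_2)\rangle|^2=O(h^2/L)\to0$. Its diagonal entries are at most one, and equal one except at samples within $L_l$ of an edge of the window. So $\mathbb E\|\boldsymbol\Psi\|=O(1)$, and the bounded variable $(1+\sigma^2)\|\mathbf u_1\|^2/h$ tends to one in probability. Summing (4) over links yields

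$$I(\Theta;\mathcal Y)\le(1+o(1))MK\lambda^2/2.$$

A list independent of $\Theta$ succeeds with probability at most $2^K(CK/G)^{K-o(K)}$. By data processing, localization therefore requires $I(\Theta;\mathcal Y)\ge(1-o(1))K\ln(G/K)$. ∎

## IV. Performance Analyses

From here on, $h=\lfloor\alpha K\rfloor$ with $\alpha>0$ fixed, and $M/\ln(G/K)\to\mu\in(0,\infty)$.

### A. Joint Recoverability of the Data Matrices

We use the following known limit, written in variational form.

**Theorem 4** (Verdú and Shamai [16]). *Let $\mathbf H\in\mathbb C^{h\times k}$ have i.i.d. $\mathcal{CN}(0,1/K)$ entries, with $h/K\to\alpha$ and $k/K\to s\in[0,1]$. For $v>0$,*

$$\frac1K\mathbb E\ln\det(v\mathbf I+\mathbf H\mathbf H^H)\to\min_{0<\xi\le1}\{\alpha\ln(v+s\xi)+s(\xi-1-\ln\xi)\}.$$

Let $\Phi(s)$ be this limit for $v=\sigma^2+1-s$. It is continuous, and it is concave because it is a minimum of concave functions. Since $J=\Phi(0)-\Phi(1)$,

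$$\Phi(1-x)-\Phi(1)\ge xJ,\qquad0\le x\le1.\tag{5}$$

By (1), $J$ increases continuously and strictly from $0$ to $\infty$. Let $\alpha_c$ be the solution of $\mu J(\alpha_c)=1$.

**Theorem 5** (Sampling threshold). *Under C1–C4,*

$$\frac{I(\Theta;\mathcal Y)}{K\ln(G/K)}\to\min\{\mu J(\alpha),1\},\qquad\mathcal E_0\to\xi_\star(\alpha).\tag{6}$$

*(a) If $\alpha>\alpha_c$, then $\mathcal E\to\xi_\star(\alpha)$, and a draw from the posterior of $\Theta$ localizes the scene.*

*(b) If $\alpha<\alpha_c$, then $\mathcal E\to1$. For every fixed $R$ and every estimator that lists $O(K)$ states, the expected number of targets within $R$ cells of the list is $o(K)$.*

The proof occupies Sections IV-B to IV-D.

**Remarks:**

1. Joint processing is essential. Split the links into a fixed number of equal groups, each below threshold. Every group satisfies C3, so by (b), completing each matrix separately has error tending to one for *every* fixed $\alpha$.
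2. As $\sigma\to0$, we have $J\to\alpha+(1-\alpha)\ln(1-\alpha)$ and $\xi_\star\to1-\alpha$ for $\alpha<1$. Thus $\alpha_c<1$ at high SNR whenever $\mu>1$. For $\alpha>1$, we have $J\to\infty$ and $\xi_\star\to0$, so slightly more than $K$ samples per link complete the matrices almost perfectly.
3. All layouts satisfying C3 have the same threshold.

### B. An Equivalent Gaussian Model

In the *Gaussian model*, sample $i$ of link $l$ has a known uniform pulse index $q_i$ and its own known i.i.d. $\mathcal{CN}(0,1)$ variables $g_{i,d}$. Its value is

$$y_{li}=\frac1{\sqrt K}\sum_k\beta_{lk}\,e^{\mathrm j2\pi q_if_l(\theta_k)}g_{i,d_l(\mathbf p_k)}+w_{li}.$$

For a regular scene, $\mathbf A_l$ then has i.i.d. $\mathcal{CN}(0,1/K)$ entries. Write $X=(\Theta,\boldsymbol\beta)$.

**Proposition 6.** *Each of $I(X;\mathcal Y)$, $I(X;\mathcal Y\mid\Theta)$, and $I(\Theta;\mathcal Y)$ differs by $o(MK)$ between the radar and Gaussian models.*

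*Proof.* *1) Filtered codes are uniformly Gaussian:* Call a sequence $b$ on $\{0,\dots,L_l\}$ *flat* if it has at most $K$ nonzero entries, $\|b\|_2\le2$, and $\|b\|_\infty\le K^{-1/4}$. For a fixed bounded Lipschitz function $\psi$ on $\mathbb C^{r+1}$, we claim

$$\mathbb E\sup_{b_0,\dots,b_r\text{ flat}}\Big|\operatorname{avg}_t\psi\big(((b_a*s)(t))_a\big)-\mathbb E\psi\big(({\textstyle\sum_d}b_a(d)g_d)_a\big)\Big|\to0.\tag{7}$$

For fixed filters, the difference has mean $o(1)$, uniformly, by Lindeberg's central limit theorem and $L_l=o(N)$. Changing one chip changes it by at most $C\sqrt K/N$. By McDiarmid's inequality, a deviation $\varepsilon$ has probability at most $2e^{-c\varepsilon^2N/K}$. The filters have an $\varepsilon$-net in $\ell_1$ of size $e^{CK\ln L}$. Since $K^2\ln L=o(N)$, (7) follows.

*2) Replacement:* Change the samples to Gaussian ones, one at a time. Let $\mathcal H$ contain the codes and all other samples with their designs. By the chain rule, only the information of the current sample given $\mathcal H$ changes.

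Let $X_0=X$, and let $X_1,X_2,\dots$ be independent draws from the posterior given $\mathcal H$. Let $U_a$ be the noiseless current sample under $X_a$. The information in question is $-1-\mathbb E\ln\Lambda$, where

$$\Lambda=\mathbb E_{X_1}\exp(-|w+U_0-U_1|^2/\sigma^2)\in(0,1].$$

The moment $\mathbb E\Lambda^r$ is the expectation of a bounded Lipschitz function of $(U_0,\dots,U_r)$. The current design is independent of the $X_a$ and the codes. Each $X_a$ has the prior law, so w.h.p. it defines a flat filter for every pulse index. By (7), each moment of $\Lambda$ changes by $o(1)$, uniformly over the replacements.

By Jensen's inequality, $\mathbb E(\ln\Lambda)^2\le\sigma^{-4}\mathbb E|w+U_0-U_1|^4\le C$. Truncating the logarithm and approximating it by polynomials shows that $\mathbb E\ln\Lambda$ changes by $o(1)$. Summing over $Mh$ samples proves the first claim. Adding $\Theta$ to $\mathcal H$ proves the second, and subtraction gives the third. ∎

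### C. Resolving Delay-Doppler Ambiguities

Fix $\gamma\in(0,1/2)$, and draw $G'=\lceil G^{1-\gamma}\rceil$ further independent uniform states, called *decoys*. If a decoy $\theta'$ shares its delay in link $l$ with a target $\theta$, its *offset* is $f_l(\theta')-f_l(\theta)$ modulo one. For $\eta\in(0,1)$, a link is *spread* for a set of decoys if no arc of length at most $2/(\eta Q)$ contains more than $\eta K$ of their offsets.

**Lemma 7.** *For fixed $\gamma$ and $\eta$, w.h.p. every set of at most $K$ decoys has at least $(1-\eta)M$ spread links.*

*Proof.* Fix a scene satisfying Proposition 1. Given multiples $u_1,\dots,u_M$ of $1/Q$, call a state *aligned* if it has an offset within $2/(\eta Q)$ of $u_l$ in at least $\eta^2M/2$ links. If the lemma fails, then counting decoy-link pairs shows that some choice of $(u_l)$ has at least $\eta^2K/2$ aligned decoys.

Put $\varepsilon=\eta^2/64$. By Proposition 1(b), an aligned state $(\mathbf p',\mathbf v')$ is aligned with a single target $\theta_k$ in at least $4\varepsilon M$ links. By C3, $\|\mathbf p'-\mathbf p_k\|\le C/L$.

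Fix $k$ and $\mathbf p'$. By C3, at least $3\varepsilon M$ of these links have $\|\nabla r_l(\mathbf p')\|\ge c_\varepsilon$. Each of them has at least $3\varepsilon M$ partners $l'$ among these links with $|\det(\nabla r_l(\mathbf p'),\nabla r_{l'}(\mathbf p'))|\ge c_\varepsilon^2$. The two Doppler constraints of such a pair confine $\mathbf v'$ to a set of area $C/Q^2$. Every admissible $\mathbf v'$ lies in at least $9\varepsilon^2M^2$ of these at most $M^2$ sets, so the admissible velocities have area $O(Q^{-2})$.

A uniform state is therefore aligned with probability at most $CK/G$. The lemma fails with probability at most $Q^M(CG^{-\gamma})^{\eta^2K/2}$, which tends to zero because $M=O(\ln L)=o(K)$. ∎

**Proposition 8.** *In the Gaussian model, $\mu J>1$ implies $I(\Theta;\mathcal Y)\ge(1-o(1))K\ln(G/K)$.*

*Proof.* Reveal the unordered set $\mathcal C$ of targets and decoys. For any fixed $x_0>0$, we construct a decoder that finds all but $x_0K$ targets in $\mathcal C$. We choose $\varepsilon$ small, then $B\ge1$ large, then $\eta\le\varepsilon$ small.

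*1) The test:* Consider one link and a regular $K$-set $\mathcal T\subset\mathcal C$, with sampled matrix $\mathbf A$. Split $\mathcal T=\mathcal K\cup\mathcal F$, and put $x=|\mathcal F|/K$. For $\mathbf b\in\mathbb C^K$, let

$$x'=\|\mathbf b_{\mathcal F}\|^2/K,\qquad\boldsymbol\rho=\mathbf y-\mathbf A_{\mathcal K}\mathbf b_{\mathcal K}.$$

Call $\mathbf b$ *typical* if

$$|x'-x|\le\eta,\qquad\sum_{k\in\mathcal F}|b_k|^2\mathbf 1\{|b_k|^2>\eta^{-1/2}\}\le\eta K,\tag{8}$$

$$\sum_i|\rho_i|^2\mathbf 1\{|\rho_i|>B\}\le\varepsilon K.\tag{9}$$

With $\mathbf b\sim\mathcal{CN}(0,\mathbf I)$, define

$$P=\mathbb E_{\mathbf b}\,\varphi_{\sigma^2}(\mathbf y-\mathbf A\mathbf b),\qquad P_{\mathcal K}=\mathbb E_{\mathbf b}\,\varphi_{\sigma^2+x}(\boldsymbol\rho).$$

Let $P^*$ be the part of $P$ contributed by typical $\mathbf b$. The link *passes* if $P^*\ge e^{K(xJ-\varepsilon)}P_{\mathcal K}$. The decoder outputs any regular $\mathcal T$ for which every split passes in at least $(1-\varepsilon)M$ links.

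*2) The true scene passes:* Let $\mathcal T=\Theta$, and take $\mathbf b=\boldsymbol\beta_l$ in the definitions of $x'$ and $\boldsymbol\rho$. Each statement in this step fails with probability at most $e^{-cK}$, uniformly over splits.

Bernstein's inequality gives (8). Given $\mathbf b_{\mathcal F}$, the $\rho_i$ are i.i.d. $\mathcal{CN}(0,\sigma^2+x')$, so it also gives (9) for large $B$. Since $P^*/P$ is the posterior probability of typicality, Markov's inequality gives $P^*\ge P/2$.

Let $\boldsymbol\Sigma=\sigma^2\mathbf I+\mathbf A\mathbf A^H$ and $\boldsymbol\Sigma_{\mathcal K}=(\sigma^2+x)\mathbf I+\mathbf A_{\mathcal K}\mathbf A_{\mathcal K}^H$. Then

$$\ln\frac P{P_{\mathcal K}}=\ln\frac{\det\boldsymbol\Sigma_{\mathcal K}}{\det\boldsymbol\Sigma}+\mathbf y^H\boldsymbol\Sigma_{\mathcal K}^{-1}\mathbf y-\mathbf y^H\boldsymbol\Sigma^{-1}\mathbf y.$$

The last quadratic form is a sum of $h$ independent unit exponentials. Given $\mathbf A_{\mathcal K}$ and $\mathbf b_{\mathcal F}$, the vector $\mathbf y$ is Gaussian with covariance $\boldsymbol\Sigma_{\mathcal K}+(x'-x)\mathbf I$. Hence the other form is at least $1-\eta/\sigma^2$ times such a sum.

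Both log-determinants are $O(1)$-Lipschitz functions of the standard Gaussian matrix $\sqrt K\mathbf A$, so they concentrate. Theorem 4, which is uniform in $s$ by a subsequence argument, and (5) now give $\ln(P/P_{\mathcal K})\ge K(xJ-\varepsilon/2)$. Thus the link passes.

The links are independent. The true scene is rejected with probability at most $2^{K+M}e^{-c\varepsilon KM}\to0$.

*3) A wrong scene rarely passes:* Fix a regular $\mathcal T$, the split $\mathcal K=\mathcal T\cap\Theta$, and a link that is spread for $\mathcal F$. For each delay $d$, multiply $g_{i,d}$ by the Doppler phase of the target at that delay. If there is none, use the phase of the member of $\mathcal T$ at that delay, if any. The resulting $\tilde g_{i,d}$ are i.i.d. Gaussian and independent of the $q_i$.

Let $\mathcal G$ be generated by the reflectivities, the noise, and the $\tilde g_{i,d}$ at true delays. It determines $\mathbf y$ and $\mathbf A_{\mathcal K}$, while the $q_i$ remain uniform. Fix $\mathbf b_{\mathcal F}$ satisfying (8). Then

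$$V_i=(\mathbf A_{\mathcal F}\mathbf b_{\mathcal F})_i=\frac1{\sqrt K}\sum_{k\in\mathcal F}b_ke^{\mathrm j2\pi q_i\Delta_k}\tilde g_{i,d_k},$$

where $d_k$ is the delay of decoy $k$. Here $\Delta_k$ is its offset if $k$ belongs to the set $\mathcal F_1$ of decoys at true delays, and zero otherwise.

The $V_i$ are independent given $\mathcal G$. The random functions $p_i(z)=\mathbb E[\varphi_{\sigma^2}(z-V_i)\mid\mathcal G]$ are i.i.d., with mean $\varphi_{\sigma^2+x'}(z)$.

To bound their variance, take two copies of $V_i$ that are independent given $\mathcal G$. Conditioned only on their pulse indices $q$ and $q'$, they are jointly circular Gaussian, with variance $x'$ and covariance

$$\nu=\frac1K\sum_{k\in\mathcal F_1}|b_k|^2e^{\mathrm j2\pi(q-q')\Delta_k}.$$

Gaussian interpolation for the Lipschitz function $\varphi_{\sigma^2}$ gives $\operatorname{Var}p_i(z)\le C\,\mathbb E|\nu|$. By (8), any $\eta K$ coordinates of $\mathbf b_{\mathcal F}$ have energy at most $2\sqrt\eta K$. Because the link is spread,

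$$\mathbb E|\nu|^2=\frac1{K^2}\sum_{k,k'\in\mathcal F_1}|b_k|^2|b_{k'}|^2|D(\Delta_k-\Delta_{k'})|^2\le4\sqrt\eta+\eta^2.$$

The $p_i$ are uniformly bounded and Lipschitz. Hence, for small $\eta$, the variables

$$\kappa_i=\max\Big\{1,\ \sup_{|z|\le B}\frac{p_i(z)}{\varphi_{\sigma^2+x}(z)}\Big\}$$

satisfy $\mathbb E\kappa_i\le1+\varepsilon$. For $|z|>B$, we have $p_i(z)\le1/(\pi\sigma^2)\le e^{2|z|^2/\sigma^2}\varphi_{\sigma^2+x}(z)$. So (9) implies

$$\prod_ip_i(\rho_i)\le e^{2\varepsilon K/\sigma^2}\varphi_{\sigma^2+x}(\boldsymbol\rho)\prod_i\kappa_i.$$

Integrate over $\mathbf b_{\mathcal K}$, divide by $P_{\mathcal K}$, and average over $\mathcal G$ and $\mathbf b_{\mathcal F}$. This gives $\mathbb E[P^*/P_{\mathcal K}]\le e^{(\alpha+2/\sigma^2)\varepsilon K}$. By Markov's inequality, the link passes with probability at most $e^{-K(xJ-C_1\varepsilon)}$, where $C_1=1+\alpha+2/\sigma^2$.

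*4) Union bound:* At most $2^K\binom{G'}{xK}\le e^{xK\ln(G/K)+CK}$ sets $\mathcal T$ contain exactly $xK$ decoys. By Lemma 7, an accepted set passes in at least $(1-2\varepsilon)M$ spread links. For $x\ge x_0$, the probability that any such set is accepted is at most

$$\exp\{xK\ln(G/K)+CK+M-(1-2\varepsilon)MK(xJ-C_1\varepsilon)\}.$$

Since $\mu J>1$, this is at most $e^{-cMK}$ for small $\varepsilon$. The decoder therefore succeeds w.h.p.

Given $\mathcal C$, the target set is uniform among at least $(G'/K)^K$ subsets. Fano's inequality for list decoding gives

$$I(\Theta;\mathcal Y\mid\mathcal C)\ge K\ln(G/K)-(\gamma+x_0+o(1))K\ln G.$$

Finally, $I(\Theta;\mathcal Y)=I(\Theta,\mathcal C;\mathcal Y)\ge I(\Theta;\mathcal Y\mid\mathcal C)$. Let $\gamma,x_0\to0$. ∎

### D. Proof of Theorem 5

We return to the radar model.

*1) Oracle error:* Theorem 4 and Proposition 6 give, for every $\sigma$,

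$$\frac{I(X;\mathcal Y\mid\Theta)}{MK}=\frac1{MK}\sum_l\mathbb E\ln\det(\mathbf I+\sigma^{-2}\mathbf A_l^H\mathbf A_l)\to\Phi(1)-\alpha\ln\sigma^2.\tag{10}$$

Irregular scenes are negligible here, because a sample carries at most $\ln(1+\sigma^{-2})$ nats. Both sides are concave in $\sigma^{-2}$ and the limit is differentiable, so the derivatives converge. This gives

$$\frac1{MK}\sum_l\mathbb E\operatorname{tr}(\mathbf I+\sigma^{-2}\mathbf A_l^H\mathbf A_l)^{-1}\to\xi_\star.$$

The inverse is the posterior covariance of $\boldsymbol\beta_l$ given $\Theta$. By (3), $\mathcal E_0\to\xi_\star$.

*2) Mutual information:* Round every state to a grid of spacing $\eta$ cells. The resulting multiset $\bar\Theta$ has entropy at most $K\ln(G/K)+O_\eta(K)$. Rounding changes a delay with probability $O(\eta)$ and a Doppler shift by $O(\eta/Q)$. It therefore changes a noiseless sample by $O(\eta)$ in mean square. Convexity of divergence gives $I(\Theta;\mathcal Y\mid\bar\Theta)\le C\eta Mh$. Letting $\eta\to0$ yields $I(\Theta;\mathcal Y)\le(1+o(1))K\ln(G/K)$. With Propositions 6 and 8, this proves (6) for $\alpha>\alpha_c$.

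By (10), the deficit $\mathcal D(\alpha)=Mh\ln(1+\sigma^{-2})-I(X;\mathcal Y)$ satisfies

$$\mathcal D(\alpha)=MKJ(\alpha)-I(\Theta;\mathcal Y)+o(MK).$$

It is nonnegative and nondecreasing in $\alpha$, since a new sample adds at most $\ln(1+\sigma^{-2})$ nats. For $\alpha'>\alpha_c$, we have $\mathcal D(\alpha')/(MK)\to J(\alpha')-1/\mu$. Letting $\alpha'\downarrow\alpha_c$ shows that $\mathcal D(\alpha)=o(MK)$ for $\alpha\le\alpha_c$. This completes (6).

*3) Completion:* Let $P_1,P_2$ be random laws on $\mathbb C$ with means $m_1,m_2$ and bounded expected fourth moments. Hölder's and Pinsker's inequalities give

$$\mathbb E|m_1-m_2|^2\le C\big(\mathbb E\,\mathrm{KL}(P_1\|P_2)\big)^{1/2}.\tag{11}$$

Reveal the samples in rounds, one per link. For a sample $y$, let $\mathcal H$ contain its location and all earlier data. Since the location is uniform, predicting the noiseless value of $y$ from $\mathcal H$ is the same as completing its matrix.

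Suppose $\alpha_c<\alpha_1<\alpha$. By (6), the samples after round $\alpha_1K$ have $\sum I(\Theta;y\mid\mathcal H)=o(MK)$. By (11), $\mathbb E[y\mid\mathcal H]$ and $\mathbb E[y\mid\Theta,\mathcal H]$ differ by $o(1)$ in mean square, on average over these samples. More data cannot increase either error, so $\mathcal E(\alpha)\le\mathcal E_0(\alpha_1)+o(1)$. Letting $\alpha_1\uparrow\alpha$ gives $\mathcal E\to\xi_\star(\alpha)$.

Suppose instead $\alpha<\alpha_2<\alpha_c$, and continue sampling to round $\alpha_2K$. Since $\mathbb E|y|^2\le1+\sigma^2$, each sample contributes at least $\mathbb E\,\mathrm{KL}(P_{y\mid\mathcal H}\|\mathcal{CN}(0,1+\sigma^2))$ to $\mathcal D(\alpha_2)=o(MK)$. Applying (11) to the samples after round $\alpha K$ gives

$$\frac1M\sum_l\mathbb E\|\mathbb E[\mathbf Z_l\mid\mathcal Y]\|_{\rm a}^2\to0,\tag{12}$$

which means $\mathcal E\to1$.

*4) Localization above the threshold:* Write $\hat{\mathbf Z}_l(\Theta)=K^{-1/2}\sum_k\hat\beta_{lk}\mathbf S_l(\theta_k)$ for the oracle estimate, and draw $\Theta'$ from the posterior. The pairs $(\Theta,\mathcal Y)$ and $(\Theta',\mathcal Y)$ have the same law. Since $\mathcal E-\mathcal E_0\to0$, both $\hat{\mathbf Z}_l(\Theta)$ and $\hat{\mathbf Z}_l(\Theta')$ approach $\mathbb E[\mathbf Z_l\mid\mathcal Y]$. Hence

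$$\frac1M\sum_l\mathbb E\|\hat{\mathbf Z}_l(\Theta)-\hat{\mathbf Z}_l(\Theta')\|_{\rm a}^2\to0.$$

Call $(k,l)$ *unmatched* if $\theta_k$ does not $\frac1{16}$-agree with any member of $\Theta'$ in link $l$. When both scenes satisfy Proposition 1, (3) bounds the $l$-th squared norm below by $(2K)^{-1}\sum|\hat\beta_{lk}|^2$, summed over unmatched $k$.

Given $\mathbf A_l$, the coefficient $\hat\beta_{lk}$ is Gaussian with variance

$$\mathbf a_k^H\boldsymbol\Sigma^{-1}\mathbf a_k\ge\frac{\|\mathbf a_k\|^4}{\mathbf a_k^H\boldsymbol\Sigma\mathbf a_k},\qquad\boldsymbol\Sigma=\sigma^2\mathbf I+\mathbf A_l\mathbf A_l^H.$$

The numerator tends to $\alpha^2$ in probability. The denominator has bounded mean, because $\mathbb E|\mathbf a_k^H\mathbf a_{k'}|^2=O(1/K)$ for $k'\ne k$. So $\limsup\Pr(|\hat\beta_{lk}|<\delta)\to0$ as $\delta\to0$, uniformly in $k$ and $l$.

It follows that only $o(MK)$ pairs are unmatched. All but $o(K)$ targets are then matched in more than $M/2$ links. By Proposition 1(c) for $\Theta'$, they lie within a constant number of cells of $\Theta'$.

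*5) Failure below the threshold:* Suppose that, along a subsequence, a list of $O(K)$ states comes within $R$ cells of at least $\delta K$ targets in expectation. For link $l$, let $\mathcal A_l$ contain the matrices $e^{\mathrm j2\pi qn/Q}s(t-d)$, with $n\in\mathbb Z_Q$, whose delay and Doppler shift are within a large constant number of cells of a listed state. Then $|\mathcal A_l|=O(K)$, and these matrices are nearly orthonormal by (3).

Each covered target has a member of $\mathcal A_l$ at its delay with correlation at least $2/\pi-o(1)$. Also, $\Pr(|\beta_{lk}|^2<\delta/2)\le\delta/2$. With Proposition 1(d), this gives

$$\mathbb E\sum_{\mathbf S\in\mathcal A_l}|\langle\mathbf Z_l,\mathbf S\rangle|^2\ge c.$$

Take $(\alpha_2-\alpha)K$ new samples per link, where $\alpha<\alpha_2<\alpha_c$. They give conditionally unbiased estimates $\hat z_{\mathbf S}$ of $\langle\mathbf Z_l,\mathbf S\rangle$ with mean squared error $O(1/K)$. Put $\tilde{\mathbf Z}_l=\sum_{\mathbf S\in\mathcal A_l}\hat z_{\mathbf S}\mathbf S$, or zero if the codes violate Proposition 1(d). Then $\mathbb E\langle\tilde{\mathbf Z}_l,\mathbf Z_l\rangle\ge c$ and $\mathbb E\|\tilde{\mathbf Z}_l\|_{\rm a}^2\le C$. By Cauchy–Schwarz, this contradicts (12) at $\alpha_2$. ∎

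## V. Numerical Evaluation

The table gives the number of links, in units of $\ln(G/K)$, at the 20 dB SNR used in [1]. The entries evaluate the asymptotic formulas and are not simulations.

| Samples per target and link, $\alpha$ | Necessary and sufficient, $1/J$ | Sufficient for Algorithm 1 | Optimal error above threshold, $\xi_\star$ |
|---|---|---|---|
| 0.1 | 197 | 217 | 0.901 |
| 0.5 | 6.73 | 10.8 | 0.510 |
| 1 | 1.23 | 3.31 | 0.095 |
| 2 | 0.236 | 1.13 | 0.0098 |

At low rates, halving $h$ requires about four times as many links, and the matched filter is nearly optimal. In that range, the targets can be located even though the matrices remain mostly unknown.

## VI. Summary

We found the exact sampling threshold for joint completion and localization in WS-MIMO radar. With $\alpha K$ samples per link, it is $MJ(\alpha)=\ln(G/K)$, and the transition is all-or-nothing. Separate completion recovers nothing at these rates. For $2\le h\ll K$, the localization threshold is (2) and is attained in polynomial time, so the number of targets that can be located grows as the square root of the number of links.

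The results are asymptotic and assume equal mean target powers and sparse random scenes. They also assume codes longer than the delay spread, so they do not cover the short pulses simulated in [1], where the layout may change the threshold. For fixed $\alpha>0$, we do not know whether an efficient method reaches $\alpha_c$.

## References

[1] S. Sun, Y. Hu, K. V. Mishra, and A. P. Petropulu, "Widely separated MIMO radar using matrix completion," arXiv:2308.15636, 2023.

[2] A. M. Haimovich, R. S. Blum, and L. J. Cimini, "MIMO radar with widely separated antennas," *IEEE Signal Process. Mag.*, vol. 25, no. 1, 2008.

[3] S. Gogineni and A. Nehorai, "Target estimation using sparse modeling for distributed MIMO radar," *IEEE Trans. Signal Process.*, vol. 59, no. 11, 2011.

[4] B. Li and A. P. Petropulu, "Distributed MIMO radar based on sparse sensing: Analysis and efficient implementation," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 51, no. 4, 2015.

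[5] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[6] Y. Jin and B. D. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," arXiv:1109.1895, 2011.

[7] G. Reeves and M. Gastpar, "On the role of diversity in sparsity estimation," arXiv:1107.5730, 2011.

[8] S. Park, N. Y. Yu, and H. Lee, "An information-theoretic study for joint sparsity pattern recovery with different sensing matrices," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[9] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247, 2019.

[10] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

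[12] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[13] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[14] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[15] H. Hu and Y. M. Lu, "Universality laws for high-dimensional learning with random features," *IEEE Trans. Inf. Theory*, vol. 69, no. 3, 2023.

[16] S. Verdú and S. Shamai, "Spectral efficiency of CDMA with random spreading," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.
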